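# Base points of exceptional families for generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** A finite-dimensional generalized variational inequality, with an upper semicontinuous mapping having nonempty compact convex values, is solvable if there is a point with respect to which it has no exceptional family of elements. We study the set of all such points. It is convex when the feasible set has dimension at most two and the solution set is bounded. The subsets of the plane arising in this way are exactly the lower limits of sequences of open convex sets. On any unbounded closed convex set with nonempty interior in $R^n$, $n\ge3$, it can be any countable set, or any Borel set up to a null set of a prescribed $\sigma$-finite measure. This holds even if the mapping is required to be a real analytic gradient and the solution to be unique.

**Keywords** Generalized variational inequality · Exceptional family of elements · Coercivity condition · Convexity · Nikodym set

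## 1 Introduction

In what follows, $K$ is a nonempty closed convex subset of $R^n$, and $F:K\to2^{R^n}$ is upper semicontinuous with nonempty compact convex values. The problem VI$(K,F)$ asks for $x\in K$ and $x^*\in F(x)$ satisfying

$$\langle x^*,y-x\rangle\ge0\quad\text{for all }y\in K. \tag{1.1}$$

If $K$ is a cone, this is a complementarity problem; see [7].

Exceptional families originate in complementarity theory [10,13] and were carried over to variational inequalities in [15], among other places. Han, Huang and Fang [9] defined them with respect to an arbitrary base point $a\in R^n$. Liu and He [12] extended that definition to set-valued mappings, and a Hilbert space version appears in [11]. By [12], VI$(K,F)$ is solvable once a single base point has no exceptional family. A sufficient condition for this is the following one, called $(C_2)$ in [12]:

$(C_a)$ For every $x\in K$ of sufficiently large norm, some $y\in K$ satisfies $\|y-a\|<\|x-a\|$ and $\inf_{y^*\in F(x)}\langle y^*,x-y\rangle\ge0$.

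Applying these results requires a choice of $a$. *Which base points work?* For pseudomonotone mappings either all of them do or none does (Remark 2.1). We know of no earlier study of this set for general mappings.

We show that the answer depends on the dimension. In the plane, if the solution set is bounded, the base points without an exceptional family form a convex set, and we determine exactly which sets occur (Theorem 3.2). The convexity comes from a maximum principle on hyperplanes (Theorem 3.1). If $n\ge3$ and $K$ is unbounded with nonempty interior, every countable set occurs, and every Borel set occurs up to a null set of any given $\sigma$-finite measure (Theorem 3.3). The same statements describe the points at which $(C_a)$ holds.

## 2 Preliminary results

We write $B(x,r)$ and $\overline B(x,r)$ for open and closed Euclidean balls, vol for Lebesgue measure, $P_K$ for the projection onto $K$, and $N_K(x)$ for the normal cone. Put $T=F+N_K$, so that $x\in K$ solves VI$(K,F)$ if and only if $0\in T(x)$. For a sequence of sets, $\liminf G_k$ consists of the points lying in all but finitely many $G_k$, and $\limsup G_k$ of those lying in infinitely many.

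**Definition 2.1** ([12]) A family $\{x_r\}_{r>0}\subset K$ is *exceptional with respect to* $a\in R^n$ if

(i) $\|x_r\|\to\infty$ as $r\to\infty$;

(ii) for each $r>\|P_K(a)\|$ there is $\alpha_r>0$ with $\alpha_r(a-x_r)\in T(x_r)$.

**Definition 2.2** A point is *regular* if there is no exceptional family with respect to it. The set of regular points is $\operatorname{Reg}(K,F)$. The *shadow* of $x\in K$ is

$$S(x)=\{x+tv:\ t>0,\ v\in T(x)\}.$$

Condition (ii) says that $a\in S(x_r)$. Therefore

$$a\in\operatorname{Reg}(K,F)\iff\{x\in K: a\in S(x)\}\text{ is bounded}. \tag{2.1}$$

**Lemma 2.1** *If $(C_a)$ holds, then $a$ is regular. If some point is regular, then VI$(K,F)$ has a solution.*

*Proof* These are Theorems 3.2 and 3.1 of [12]. □

The first assertion has a converse. For closely related equivalences, see Bianchi, Hadjisavvas and Schaible [2].

**Proposition 2.1** *If the solution set is bounded, then $a$ is regular if and only if $(C_a)$ holds.*

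*Proof* Let $a$ be regular. If $x\in K$ has large norm, then $x$ is not a solution, $a\notin S(x)$, and $\|x-a\|>\|P_K(a)-a\|$. By the last inequality, $K'=K\cap\overline B(a,\|x-a\|)$ has normal cone $N_K(x)+R_+(x-a)$ at $x$. Hence $0\notin F(x)+N_{K'}(x)$. The minimax theorem gives $y\in K'$ with $\max_{y^*\in F(x)}\langle y^*,y-x\rangle<0$. Moving $y$ slightly towards $P_K(a)$ preserves this inequality and ensures $\|y-a\|<\|x-a\|$. □

*Remark 2.1* Let $F$ be pseudomonotone and let $\bar x$ be a solution. Then $\langle v,x-\bar x\rangle\ge0$ for all $x\in K$ and $v\in T(x)$. So $a\in S(x)$ implies $\langle a-x,x-\bar x\rangle\ge0$, which confines $x$ to a ball. Thus, for pseudomonotone $F$, $\operatorname{Reg}(K,F)$ is $R^n$ if the problem is solvable and is empty otherwise; compare [9].

*Remark 2.2* Translating the problem translates $\operatorname{Reg}(K,F)$, so we may assume $0\in K$. Let $L$ be the span of $K$. Since $N_K(x)\supset L^\perp$, we have $\operatorname{Reg}(K,F)=E+L^\perp$, where $E$ is the regular set of VI$(K,P_LF)$ considered in $L$. The two problems have the same solutions.

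**Lemma 2.2** *Let $X\subset K$ and $Y\subset R^n$ be compact. If $X$ contains no solution and $X\cap P_K(Y)=\emptyset$, then $\{(x,a)\in X\times Y:a\in S(x)\}$ is compact.*

*Proof* Let $(x_j,a_j)$ belong to this set and converge to $(x,a)$. Choose $\alpha_j>0$ and $y_j\in F(x_j)$ with $\alpha_j(a_j-x_j)-y_j\in N_K(x_j)$. Along a subsequence, $y_j\to y\in F(x)$ and $\alpha_j\to\alpha\in[0,\infty]$. The graph of $N_K$ is closed. If $\alpha=0$, then $x$ is a solution. If $\alpha=\infty$, division by $\alpha_j$ gives $a-x\in N_K(x)$, that is, $x=P_K(a)$. Both cases are excluded, so $a\in S(x)$. □

The remaining lemmas serve the construction for $n\ge3$. The first stacks small bumps along a path, a device familiar from the study of ranges of gradients [1,3].

**Lemma 2.3** *There is a constant $C=C(n)$ with the following property. Let $\gamma$ be a path in $R^n$ from $2x_0$ to $p$, let $\eta>0$, and let $V\subset B(x_0,\eta)$ be an open ball with center $y$. Then there are $\psi\in C_c^\infty(V)$ and a ball $\overline B(y,s)\subset V$, $s>0$, such that $|\psi|\le C\eta^2$ and $\Psi(x)=2x+\nabla\psi(x)$ satisfies*

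$$\operatorname{dist}(\Psi(x),\gamma)\le C\eta\quad(x\in V),\qquad \Psi(y+sz)=p+2\eta z\quad(\|z\|\le1). \tag{2.2}$$

*Proof* Fix $\chi\in C_c^\infty(B(0,2))$ equal to $1$ on $\overline B(0,1)$. Choose points $2x_0=v_0,\dots,v_m=p$ on $\gamma$ with $\|v_j-v_{j-1}\|\le\eta$. Write $V=B(y,2s_0)$ and $s_j=2^{-j}s_0$. For $0\le j\le m+1$ define

$$\psi_j(y+s_jz)=s_j\chi(z)\big(\langle w_j,z\rangle+b_j\|z\|^2\big),$$

where

$$(w_j,b_j)=\begin{cases}(2(x_0-y),-s_0),&j=0,\\ (v_j-v_{j-1},0),&1\le j\le m,\\ (0,\eta),&j=m+1.\end{cases}$$

Since $\|w_j\|+|b_j|\le3\eta$, we have $\|\nabla\psi_j\|\le C_0\eta$ and $|\psi_j|\le C_0\eta s_j$, with $C_0$ depending only on $\chi$.

For $j\le m$, induction shows that $2x+\sum_{i\le j}\nabla\psi_i(x)=v_j$ on $\overline B(y,s_j)$. This ball contains the support of $\psi_{j+1}$. Hence every such partial sum, including the one for $j=m+1$, maps $V$ to within $(C_0+2)\eta$ of $\gamma$. As $\sum s_j\le\eta$, we can take $\psi=\sum\psi_j$, $s=s_{m+1}$ and $C=C_0+2$. □

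The next lemma is a variant of the Nikodym-type covering theorems of Davies [6] for lines, Falconer [8] for hyperplanes, and Csörnyei [5] for general planar measures; see also [4]. The proof uses the classical Venetian blind construction. We include it because our hyperplanes must meet a prescribed open set.

**Lemma 2.4** *Let $n\ge2$, let $A,Q\subset R^n$ be disjoint compact sets, and let $W$ be a nonempty open set. Given a finite Borel measure $\mu$ and $\varepsilon>0$, there is a compact $Q'\subset Q$ with $\mu(Q\setminus Q')<\varepsilon$ such that each point of $A$ lies on a hyperplane that meets $W$ and misses $Q'$.*

*Proof* We may assume that $A$ and $Q$ are nonempty. For a set $U$ of nonconstant affine functions, let $Z(U)$ be the union of their zero sets. If $U$ is open, so is $Z(U)$. We first prove:

$(*)$ If $U$ is open, $A\subset Z(U)$ and $\tau>0$, then some open $U'\subset U$ satisfies $A\subset Z(U')$ and $\operatorname{vol}(Q\cap Z(U'))<\tau$.

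Write $A$ and $Q$ as finite unions of compact pieces of diameter less than $\operatorname{dist}(A,Q)/3$. It suffices to prove $(*)$ for one pair of pieces. Indeed, for each piece of $A$ we can shrink $U$ successively for the pieces of $Q$, and then take the union of the resulting open sets. So, in suitable Euclidean coordinates $x=(\xi,x')\in R\times R^{n-1}$, assume that $\xi<0$ on $A$ and $Q\subset[0,\ell]\times[-\ell,\ell]^{n-1}$.

A *fan at* $t\ge0$ is a compact set of affine functions

$$\Phi=\{\phi+s(t-\xi):|s|\le w\},$$

where $w>0$ and $\nabla_{x'}\phi\ne0$. Its *weight* is $w/\|\nabla_{x'}\phi\|$. We have $Z(\Phi)=\{|\phi|\le w|t-\xi|\}$. For $h>0$, fans have two properties.

(a) The volume of $Q\cap Z(\Phi)\cap\{t\le\xi\le t+h\}$ is at most $ch^2$ times the weight, where $c=c(n,\ell)$. Indeed, each slice with $\xi$ fixed lies in a slab of width $2h$ times the weight.

(b) Every open set containing $\Phi$ contains finitely many fans at $t+h$ whose total weight is that of $\Phi$ and whose zero sets cover $Z(\Phi)\cap\{\xi<0\}$. To see this, divide $[-w,w]$ into $N$ equal intervals with midpoints $s_i$, and take

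$$\{\phi+s_i(t-\xi)+s(t+h-\xi):|s|\le w/N\},\qquad 1\le i\le N.$$

The covering property holds because $0<t-\xi<t+h-\xi$ for $\xi<0$. These fans lie in the given open set when $N$ is large.

Each $p\in A$ is a zero of some $\phi\in U$, and a small perturbation vanishing at $p$ makes $\nabla_{x'}\phi\ne0$. Then $p$ is interior to $Z(\Phi)$ for some fan $\Phi\subset U$ at $0$. By compactness there is a finite union $\Phi_0\subset U$ of fans at $0$, of total weight $M$ say, with $A\subset Z(\Phi_0)$.

Let $m$ be a positive integer, $h=\ell/m$ and $U_0=U$. Suppose that $\Phi_j\subset U_j$ is a finite union of fans at $jh$, of total weight $M$, with $A\subset Z(\Phi_j)$. Since $\Phi_j$ is compact, the zero sets of its $\delta$-neighborhoods decrease to $Z(\Phi_j)$ as $\delta\downarrow0$. By (a), there is an open $U_{j+1}$ with $\Phi_j\subset U_{j+1}\subset U_j$ and

$$\operatorname{vol}\big(Q\cap Z(U_{j+1})\cap\{jh\le\xi\le(j+1)h\}\big)\le(cM+1)h^2.$$

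Property (b) then supplies $\Phi_{j+1}\subset U_{j+1}$. After $m$ steps, $A\subset Z(U_m)$ and $\operatorname{vol}(Q\cap Z(U_m))\le(cM+1)\ell^2/m$. Taking $m$ large proves $(*)$.

Return to the original sets. Choose $y$ and $\delta>0$ such that $B(y,2\delta)\subset W$ and the closed $\delta$-neighborhoods $A^\delta,Q^\delta$ are disjoint. Let $U$ consist of the nonconstant affine functions with a zero in $B(y,\delta)$. Then $U$ is open and $Z(U)=R^n$. Apply $(*)$ to $A^\delta,Q^\delta$ and put $Z=Z(U')$. By Fubini's theorem,

$$\int_{B(0,\delta)}\mu\big(Q\cap(Z+z)\big)\,dz\le\mu(Q)\operatorname{vol}(Z\cap Q^\delta)\le\mu(Q)\tau.$$

If $\tau$ is small, some $z\in B(0,\delta)$ has $\mu(Q\cap(Z+z))<\varepsilon$. Set $Q'=Q\setminus(Z+z)$. For $p\in A$, the point $p-z$ lies on a hyperplane $H\subset Z$ meeting $B(y,\delta)$, and $H+z$ is as required. □

**Lemma 2.5** *For $g\in C^\infty(R^n)$ and a continuous $\delta:R^n\to(0,\infty)$, there is a real analytic $f$ with $|D^\beta(f-g)(x)|<\delta(x)$ for all $x$ and all $|\beta|\le2$.*

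*Proof* This is a case of Whitney's approximation theorem [14]. □

## 3 Main results

**Theorem 3.1** *Let $n\ge2$, and let $D$ be a nonempty bounded relatively open subset of a hyperplane $H$, with relative boundary $\partial_HD$. Suppose that $\overline D\cup P_K(\overline D)\subset B(0,r)$ and that the sphere $\Sigma=\{\|x\|=r\}$ contains no solution. If no shadow $S(x)$ with $x\in K\cap\Sigma$ meets $\partial_HD$, then none of these shadows meets $D$.*

*Proof* By Lemma 2.2, the set

$$X=\{x\in K\cap\Sigma:S(x)\cap\overline D\ne\emptyset\}$$

is closed. We show that it misses $H$ and is open in $\Sigma$. Since $\Sigma$ is connected and meets $H$, this forces $X=\emptyset$.

Let $x\in X$. By hypothesis $S(x)$ contains a point $d\in D$, and hence the segment $(x,d]$. If $x\in H$, this segment meets $\partial_HD$, because $x\notin\overline D$. Thus $x\notin H$.

The cone $\Gamma(x)=\{t(d-x):t>0,\ d\in D\}$ is therefore open, and its boundary is

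$$\{0\}\cup\{t(d-x):t>0,\ d\in\partial_HD\}.$$

The convex set $T(x)$ meets $\Gamma(x)$ and misses this boundary. Consequently

$$F(x)+N_K(x)\subset\Gamma(x). \tag{3.1}$$

Suppose that $0\ne\nu\in N_K(x)$, and take $y\in F(x)$. By (3.1), $\nu+y/s\in\Gamma(x)$ for all $s>0$. Letting $s\to\infty$ gives $\nu=t(d-x)$ with $t>0$ and $d\in\overline D$. Then $x=P_K(d)$, contrary to $\|x\|=r$. Hence $N_K(x)=\{0\}$, so $x\in\operatorname{int}K$.

Finally, the set $\{(u,v):u\notin H,\ v\in\Gamma(u)\}$ is open and contains the compact set $\{x\}\times F(x)$. By upper semicontinuity, every $u$ near $x$ lies in $K$ and satisfies $F(u)\subset\Gamma(u)$. For such $u$, the shadow $S(u)$ meets $D$. So $X$ is open in $\Sigma$. □

Theorem 3.1 needs a radius that works for all of $\partial_HD$ at once. In the plane, $D$ can be a segment, whose relative boundary has only two points. This leads to a complete description.

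**Theorem 3.2** *For $E\subset R^2$ the following are equivalent:*

(i) *$E=\operatorname{Reg}(K,F)$ for some problem in $R^2$ with bounded solution set;*

(ii) *$E=\liminf G_k$ for some sequence of open convex sets $G_k$;*

(iii) *$E=\operatorname{Reg}(R^2,F)$ for some continuous $F:R^2\to R^2$ with exactly one zero.*

*In particular, every set in* (i) *is convex, and every open or closed convex set occurs.*

*Proof* (i)⇒(ii). Assume $0\in K$, so that $\|P_K(a)\|\le\|a\|$. For integers $k$ exceeding the norms of all solutions, put

$$G_k=B(0,k)\setminus\bigcup\{S(x):x\in K,\ k\le\|x\|\le k+1\}. \tag{3.2}$$

Lemma 2.2, applied with $Y=\overline B(0,\rho)$ for $\rho<k$, shows that $G_k$ is open. By (2.1), $E=\liminf G_k$. For distinct $a,b\in G_k$, apply Theorem 3.1 to the open segment $D=(a,b)$ and each $r\in[k,k+1]$. It gives $D\subset G_k$, so $G_k$ is convex.

(ii)⇒(iii). We may assume that each $G_k$ is nonempty and bounded. Indeed, if $E=\emptyset$, use pairwise disjoint discs. Otherwise replace $G_k$ by $G_k\cap B(0,k)$ and discard finitely many terms. Choose radii with $\overline{G_k}\subset B(0,r_k)$ and $r_{k+1}>r_k+2$.

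Identify $R^2$ with $\mathbb C$. For $|a|<|x|$, let $\beta(x,a)\in(\pi/2,3\pi/2)$ be the argument of $(a-x)/x$. On the annulus $X_k=\{r_k\le|x|\le r_k+2\}$ define

$$\theta_k(x)=\min_{g\in\overline{G_k}}\beta(x,g),\qquad \omega(x)=\big(1-\big||x|-r_k-1\big|\big)\theta_k(x).$$

Set $\omega=0$ outside these annuli, and let $F(x)=e^{i\omega(x)}x$. This mapping is continuous and vanishes only at $0$. For $|a|<|x|$,

$$a\in S(x)\iff\omega(x)=\beta(x,a),$$

which is impossible outside the annuli.

If $a\in G_k$ and $x\in X_k$, then $\beta(x,a)>\theta_k(x)\ge\omega(x)$ because $G_k$ is open. So $a\notin S(x)$.

If $a\notin G_k$ and $|a|<r_k$, separation gives a unit complex number $u$ with $\operatorname{Im}((g-a)/u)<0$ for all $g\in G_k$. For $x=a+su\in X_k$ with $s>0$, we get

$$\operatorname{Im}\frac{g-x}{a-x}=-\frac1s\operatorname{Im}\frac{g-a}{u}>0.$$

Since $|\beta(x,g)-\beta(x,a)|<\pi$, it follows that $\beta(x,g)>\beta(x,a)$. Hence $\theta_k(x)\ge\beta(x,a)$. Along this half-line, $\omega(x)-\beta(x,a)$ is therefore nonnegative at $|x|=r_k+1$ and negative at $|x|=r_k+2$. So $a\in S(x)$ for some $x\in X_k$.

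By (2.1), $\operatorname{Reg}(R^2,F)=\liminf G_k$.

The implication (iii)⇒(i) is immediate. A lower limit of convex sets is convex. An open convex set $E$ is obtained from $G_k=E$, and a closed one from $G_k=E+B(0,1/k)$. □

*Remark 3.1* Boundedness of the solution set cannot be omitted. For $F(x_1,x_2)=(0,(x_1^2-1)x_2)$ on $R^2$, the regular set is $\{a:|a_1|\ge1\}$.

*Remark 3.2* In three dimensions, convexity fails for a polynomial mapping with a single zero. On $K=\mathbb C\times R$ let

$$F(z,s)=\big((s|z|^2+i)^2z,\ s\big).$$

Since $F(z,0)=(-z,0)$, no point $(w,0)$ is regular. Suppose that $(w,c)$, with $c\ne0$, lies in the shadows of a sequence of points $(z,s)$ tending to infinity. With $u=s|z|^2$ and suitable $t>0$,

$$c=(1+t)s,\qquad w=\big(1+t(u+i)^2\big)z.$$

Then $|s|\le|c|$, so $|z|\to\infty$ and $t(u+i)^2\to-1$. Thus $t$ is bounded, $s$ stays away from $0$, and $|u|\to\infty$. But then $t(u+i)^2$ eventually has positive real part, a contradiction. So the regular set is the complement of a plane.

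To prescribe the regular set for $n\ge3$, we use the fact that a hyperplane now remains connected when a point is removed.

**Proposition 3.1** *Let $n\ge3$ and $0\in K$. Let $1\le r_1<r_2<\cdots$ tend to infinity, and put*

$$W_k=\{x\in\operatorname{int}K:r_k<\|x\|<r_{k+1}\}.$$

*Let $A_k,Q_k\subset B(0,r_k)$ be compact sets such that each point of $A_k$ lies on a hyperplane meeting $W_k$ and missing $Q_k$. Then for every $\varepsilon>0$ there is a real analytic $f$, with $|f(x)-\frac12\|x\|^2|<\varepsilon$ on $R^n$, such that VI$(K,\nabla f)$ has exactly one solution and*

$$\liminf Q_k\subset\operatorname{Reg}(K,\nabla f)\subset R^n\setminus\limsup A_k. \tag{3.3}$$

*Proof* Fix $k$. Let $O_k$ be the set of pairs $(x,b)$ such that $b\ne x$ and the ray $\{x+t(b-x):t\ge0\}$ misses $Q_k$. This set is open because $Q_k$ is compact.

Given $p\in A_k$, take a hyperplane $H$ as in the hypothesis and a point $x_p\in H\cap W_k$. We have $(x_p,b)\in O_k$ whenever $b$ lies in one of the sets

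$$H\setminus\{x_p\},\qquad\{b\ne x_p:\langle b-x_p,x_p\rangle\ge0\}.$$

For the second set, this holds because the ray stays outside $B(0,r_k)$. Both sets are path connected, since $n\ge3$, and they intersect. Hence there is a path $\gamma_p$ from $2x_p$ to $p$ with $\{x_p\}\times\gamma_p\subset O_k$.

With $C$ as in Lemma 2.3, choose $\eta_p>0$ so small that $B(x_p,\eta_p)\subset W_k$, $C\eta_p^2<\varepsilon/2$, and

$$(x,b)\in O_k\quad\text{if }x\in B(x_p,\eta_p)\text{ and }\operatorname{dist}(b,\gamma_p)\le(C+1)\eta_p. \tag{3.4}$$

Select finitely many $p$ such that the balls $B(p,\eta_p)$ cover $A_k$. For these points choose pairwise disjoint open balls $V_p\subset B(x_p,\eta_p)$, and let $\psi_p,\Psi_p$ be given by Lemma 2.3.

Do this for every $k$, suppressing $k$ in the notation. The balls $V_p$ form a disjoint, locally finite family. Thus

$$g(x)=\tfrac12\|x\|^2+\sum\psi_p(x)$$

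is smooth, and $x+\nabla g(x)=\Psi_p(x)$ on $V_p$. By Lemma 2.5 there is a real analytic $f$ with

$$|f-g|<\varepsilon/2,\qquad\|\nabla f-\nabla g\|<1,\qquad\|\nabla^2f-\nabla^2g\|<1$$

everywhere, and with $\|\nabla f-\nabla g\|\le\eta_p$ on each $V_p$. In particular, $|f-\frac12\|\cdot\|^2|<\varepsilon$. The mapping $F=\nabla f$ has three properties.

(a) *If $x\in V_p\subset W_k$, then $x$ is not a solution and $S(x)$ misses $Q_k$.* Here $N_K(x)=\{0\}$, and $(x,x+F(x))\in O_k$ by (2.2) and (3.4).

(b) *If $x\in K$ lies in no $V_p$ and $\|x\|\ge1$, then $x$ is not a solution and all points of $S(x)$ have norm greater than $\|x\|$.* Here $\|F(x)-x\|<1$. Also $\langle\nu,x\rangle\ge0$ for $\nu\in N_K(x)$, because $0\in K$. So $\langle v,x\rangle>0$ for all $v\in T(x)$, which gives both assertions.

(c) *Each $a\in A_k$ lies in $S(x)$ for some $x\in W_k$.* Take a selected $p$ with $\|a-p\|<\eta_p$, and take $y,s$ from (2.2). The continuous mapping

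$$z\mapsto\frac{a-p-(\nabla f-\nabla g)(y+sz)}{2\eta_p}$$

sends $\overline B(0,1)$ into itself. By Brouwer's theorem it has a fixed point $z$. Then $x=y+sz\in V_p$ satisfies $x+F(x)=a$.

If $a\in Q_k$ for all $k\ge m$, then (a) and (b) show that $a\in S(x)$ implies $\|x\|\le\max\{r_m,\|a\|\}$. Together with (c) and (2.1), this proves (3.3).

The function $f$ attains its minimum on $K$, so a solution exists. By (a) and (b), all solutions lie in $B(0,1)$. On that ball $\nabla^2g=I$, so $\nabla f$ is strictly monotone there. The solution is therefore unique. □

**Theorem 3.3** *Let $n\ge3$, and let $K$ be unbounded with nonempty interior. Fix $x_0\in K$ and $\varepsilon>0$. Let $\mathcal F$ be the class of real analytic $f:R^n\to R$ such that $|f(x)-\frac12\|x-x_0\|^2|<\varepsilon$ for all $x$ and VI$(K,\nabla f)$ has exactly one solution.*

(i) *For every Borel set $E\subset R^n$ and every $\sigma$-finite Borel measure $\mu$, there is $f\in\mathcal F$ such that $\operatorname{Reg}(K,\nabla f)$ and $E$ differ by a $\mu$-null set.*

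(ii) *For every finite or countably infinite $E\subset R^n$, there is $f\in\mathcal F$ with $\operatorname{Reg}(K,\nabla f)=E$.*

*Proof* Translate so that $x_0=0$. Then $K$ contains points of every norm and is the closure of its interior. So the sets $W_k$ of Proposition 3.1 are nonempty for any choice of radii.

(i) Replace $\mu$ by a finite measure with the same null sets. Choose compact sets $Q_k^0\subset E$ and $A_k\subset R^n\setminus E$ with

$$\mu(E\setminus Q_k^0)<2^{-k},\qquad\mu\big(R^n\setminus(E\cup A_k)\big)<2^{-k}.$$

Choose strictly increasing radii $r_k\ge k$ with $A_k\cup Q_k^0\subset B(0,r_k)$. Lemma 2.4, applied with $W=W_k$, gives compact sets $Q_k\subset Q_k^0$ with $\mu(E\setminus Q_k)<2^{1-k}$ that satisfy the hypothesis of Proposition 3.1. By the Borel–Cantelli lemma, almost every point of $E$ lies in $\liminf Q_k$, and almost every point outside $E$ lies in $\liminf A_k$. Now apply (3.3).

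(ii) Write $E$ as the union of a nondecreasing sequence of finite sets $Q_k$. Choose $\delta_k\downarrow0$ such that distinct points of $Q_{k+1}$ are more than $2\delta_k$ apart, and put

$$A_k=\overline B(0,k)\setminus\big(Q_k+B(0,\delta_k)\big).$$

Choose strictly increasing radii $r_k>k$ with $Q_k\subset B(0,r_k)$. For $p\in A_k$, the unit normals of the hyperplanes through $p$ that meet $W_k$ form a nonempty open subset of the sphere. The normals of those that meet $Q_k$ lie in finitely many great subspheres. So Proposition 3.1 applies, and $\liminf Q_k=E$.

If $a\notin\limsup A_k$, then for all large $k$ there is $q_k\in Q_k$ with $\|a-q_k\|<\delta_k$. Since $\|q_k-q_{k+1}\|<2\delta_k$, we have $q_k=q_{k+1}$. The sequence is eventually constant and converges to $a$, so $a\in E$. Hence (3.3) gives $\operatorname{Reg}(K,\nabla f)=E$. □

*Remark 3.3* The null set in (i) cannot be removed. The sets (3.2) are open in every dimension, so $\operatorname{Reg}(K,F)$ is a $G_{\delta\sigma}$ set whenever the solution set is bounded. We do not know whether every $G_{\delta\sigma}$ set occurs exactly when $n\ge3$.

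**Corollary 3.1** *The set $\operatorname{Reg}(K,F)$ is convex for every $F$ with bounded solution set if and only if $K$ is bounded or $\dim K\le2$. The same is true of $\{a:(C_a)\text{ holds}\}$.*

*Proof* If $K$ is bounded, every point is regular. Otherwise, by Remark 2.2, we may assume $\dim K=n$.

Let $n=1$ and fix $a$. For $x\in K$ of large modulus, $a\in S(x)$ means that $F(x)$ contains a number whose sign is opposite to that of $x$. This condition does not involve $a$, so the regular set is $\emptyset$ or $R$.

For $n=2$ use Theorem 3.2. For $n\ge3$ use Theorem 3.3(ii) with a two-point set. The last assertion follows from Proposition 2.1. □

**Corollary 3.2** *For each $n\ge3$ there is a real analytic $f$ such that the complementarity problem VI$(R^n_+,\nabla f)$ has a unique solution, and $(C_a)$ holds exactly when all coordinates of $a$ are rational.*

*Proof* Apply Theorem 3.3(ii) with $E=\mathbb Q^n$, and then Proposition 2.1. □
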